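\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{natbib,amsmath,amssymb,amsthm,paralist,booktabs}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\bh{\mathbf{h}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bD{\mathbf{D}}
\def\bR{\mathbf{R}}
\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}
\def\bZ{\mathbf{Z}}
\def\bzero{\mathbf{0}}
\def\bbeta{\boldsymbol{\beta}}
\def\btheta{\boldsymbol{\theta}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\hb{\widehat{\bbeta}}
\def\ve{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Weak Oracle Property in\\ Sparse Additive Hazards Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized pseudoscore estimation selects risk factors from censored data with many more covariates than subjects. Its basic guarantee in the additive hazards model is the weak oracle property of Lin and Lv (2013), which covers concave penalties and unbounded, time-dependent covariates under conditions on a population matrix. In this article, we give a short proof of that theorem, with the same growth rates, error bound, and probability bound. The proof uses no empirical process theory, no perturbation bounds for inverse matrices, and no fixed point theorem. The estimator is obtained by minimizing a criterion whose penalty is flattened near the origin, the Gram matrix is controlled by a moment bound at a single time point, and the score is controlled by an exponential martingale and Hardy's inequality. The covariate paths need not have bounded variation, and the condition on local concavity serves only to make the local minimum strict. We also deduce the oracle property.
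\end{abstract}

\emph{Running title:} A Short Proof of the Weak Oracle Property

\section{Introduction}

Studies that relate molecular measurements to patient survival often record thousands of covariates on a few hundred subjects. A regression fit is then useful only if it singles out a few covariates, and one would like to know when these are the right ones. For the Cox model, penalized methods of selection go back to \citet{Tib97} and \citet{FL02}. When the effect of interest is a difference in risk, a natural model is the additive one, in which a subject with covariate process $\bZ(\cdot)$ has hazard
\begin{equation}\label{eq:model}
\lambda(t\,|\,\bZ)=\lambda_0(t)+\bbeta_0^T\bZ(t),
\end{equation}
with $\bbeta_0\in\mathbb{R}^p$ and the baseline $\lambda_0(\cdot)$ both unknown. The estimating equation of \citet{LY94} for this model is linear in the coefficients, and penalized versions were studied by \citet{LM07} and \citet{MS09}.

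\citet{LL13} developed a theory for model \eqref{eq:model} in which $\log p$ may grow as a power of the sample size. Their main theorem gives the weak oracle property in the sense of \citet{LF09}: with high probability, a local minimizer of the penalized loss has the correct support and a small $L_\infty$-error. The obstacle is that covariates are centered over random risk sets, so neither the score nor the Gram matrix is a sum of independent terms. Their proof controls the risk set averages uniformly in time, by means of uniform and bracketing entropy bounds, maximal inequalities, and a functional Hoeffding inequality. It then transfers the hypotheses from the population matrix to the empirical matrix and its inverse, and solves the stationarity equation by Brouwer's theorem.

In this article, we prove the theorem from three short lemmas and a union bound. Each lemma rests on one observation. First, if the penalty is made constant below half the minimum signal, then a global minimizer of the modified criterion on the true support is the required estimator, and only the population matrix has to be inverted to verify this. Second, the Gram matrix is an integral over time, so Minkowski's inequality reduces its concentration to a calculation at one fixed time. Third, risk sets are nested and each subject fails at most once, so Hardy's inequality bounds the quadratic variation of the score, path by path, by a sum of independent variables.

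Several earlier works are close to ours in method. Solving a problem on the true support and then checking the other coordinates is the primal--dual witness method of \citet{Wai09}. \citet{LW17} extended it to concave penalties under restricted strong convexity, and \citet{Rav11} used it with a population Hessian and a remainder, as we do. For the additive model with time-constant covariates, \citet{GG12} bounded the score in terms of its optional variation, using Bernstein's inequality and peeling. For the Cox model with bounded covariate differences, \citet{Hua13} used the bound on the number of failures to control the score, and a $U$-statistic inequality to control the Hessian. \citet{Zha17} obtained oracle inequalities and selection consistency for the weighted Lasso in model \eqref{eq:model}. The last three papers concern Lasso-type estimators rather than the theorem considered here. Our exponential martingale bound is a continuous-time form of a known device \citep{CMS07,FGL15}, and the population-level link between risk set centering and Hardy's inequality is classical \citep{RW88}.

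Section \ref{sec:method} recalls the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} comments on the argument. The Appendix contains the proofs, none of which relies on a result of \citet{LL13}.

\section{Regularization Methodology}\label{sec:method}

\subsection{Regularized Estimation}
We keep the setting and notation of \citet{LL13}. There are $n$ independent and identically distributed subjects, followed over a finite interval $[0,\tau]$. Subject $i$ has covariates $\bZ_i(\cdot)=(Z_{i1}(\cdot),\dots,Z_{ip}(\cdot))^T$, a failure time $T_i$ with hazard \eqref{eq:model}, and a censoring time $C_i$ that is independent of $T_i$ given the covariates. Put $Y_i(t)=I(T_i\wedge C_i\ge t)$ and $N_i(t)=I(T_i\le t\wedge C_i)$. In the usual filtration, $Y_i$ and $\bZ_i$ are predictable and
\[
M_i(t)=N_i(t)-\int_0^tY_i(v)\{\lambda_0(v)+\bbeta_0^T\bZ_i(v)\}\,dv
\]
is a martingale. Almost surely, no two of the $N_i$ jump together. We drop the index $i$ for a generic subject, and often drop the argument $t$.

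Let $\overline{\bZ}(t)$ be the average of the $\bZ_i(t)$ over the risk set $\{i\colon Y_i(t)=1\}$, or $\bzero$ if this set is empty. With $\bv^{\otimes2}=\bv\bv^T$, set
\[
\bb=\frac1n\sum_{i=1}^n\int_0^\tau(\bZ_i-\overline{\bZ})\,dN_i,\qquad
\bV=\frac1n\sum_{i=1}^n\int_0^\tau Y_i(\bZ_i-\overline{\bZ})^{\otimes2}\,dt.
\]
The loss $L(\bbeta)=\frac12\bbeta^T\bV\bbeta-\bb^T\bbeta$ is convex, and its negative gradient is the pseudoscore $\bU(\bbeta)=\bb-\bV\bbeta$. The identity $\sum_iY_i(\bZ_i-\overline{\bZ})=\bzero$ gives
\begin{equation}\label{eq:score}
\bU(\bbeta_0)=\frac1n\sum_{i=1}^n\int_0^\tau(\bZ_i-\overline{\bZ})\,dM_i.
\end{equation}
A \emph{regularized estimator} is a local minimizer on $\mathbb{R}^p$ of
\[
Q(\bbeta)=L(\bbeta)+\sum_{j=1}^pp_\lambda(|\beta_j|),\qquad p_\lambda=\lambda\rho_\lambda,\quad\lambda>0.
\]

\subsection{Penalty Function}
The following class contains the Lasso, SCAD, MCP, and SICA penalties.

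\begin{con}\label{con:pen}
On $[0,\infty)$, $\rho_\lambda$ is nondecreasing and concave. It is continuously differentiable away from zero, and its limiting slope $\rho'(0+)=\rho_\lambda'(0+)\in(0,\infty)$ does not depend on $\lambda$.
\end{con}

\citet{LL13} also require $\rho_\lambda'$ to be monotone in $\lambda$, which we will not use.

\section{Theoretical Properties}\label{sec:theory}

Let $\be(t)=E\{\bZ(t)\,|\,Y(t)=1\}$, and define the population matrices
\[
\bD=E\int_0^\tau Y(\bZ-\be)^{\otimes2}\,dt,\qquad\bSigma=E\int_0^\tau(\bZ-\be)^{\otimes2}\,dN.
\]
Write $A=\{j\colon\beta_{0j}\ne0\}$, $s=|A|\ge1$, and $d=\frac12\min_{j\in A}|\beta_{0j}|$. Index sets in subscripts select subvectors and submatrices. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, $\|\cdot\|_2$ the spectral norm, and $\Lambda_{\min}(\cdot)$ the smallest eigenvalue. The concavity of the penalty near the true coefficients is measured by
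\[
\kappa_0=\sup_{\|\btheta-\bbeta_{0A}\|_\infty\le d}\ \lim_{\delta\to0+}\ \max_{j\in A}\ \sup_{|\theta_j|-\delta<t_1<t_2<|\theta_j|+\delta}\frac{\rho_\lambda'(t_1)-\rho_\lambda'(t_2)}{t_2-t_1}.
\]
We take $\bD_{AA}$ to be invertible and put
\[
\varphi=\|\bD_{AA}^{-1}\|_\infty,\qquad\mu=\Lambda_{\min}(\bD_{AA})-\lambda\kappa_0.
\]

All of these quantities, along with $p$ and $\lambda$, may change with $n$. The horizon $\tau$ and the constants in the conditions below do not, and $\rho'(0+)$ is fixed or at least bounded away from zero. In growth conditions, $\log1$ is to be read as $\log2$.

\subsection{Weak Oracle Property}
Two further conditions describe the data and the correlation structure.

\begin{con}\label{con:proc}
For some positive constants $\pi_0$, $D_0$, $K_0$, and $r$:
\begin{inparaenum}[(i)]
\item $\lambda_0(\cdot)$ is integrable on $[0,\tau]$;
\item $P\{Y(\tau)=1\}\ge\pi_0$;
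\item $P\{\sup_{t\le\tau}|Z_j(t)|>x\}\le D_0\exp(-K_0x^r)$ for every $j$ and $x>0$.
\end{inparaenum}
\end{con}

\begin{con}\label{con:inco}
For some constants $\alpha\in(0,1]$, $\gamma\in[0,1/2]$, and $c>0$,
\[
\|\bD_{A^cA}\bD_{AA}^{-1}\|_\infty\le\biggl\{(1-\alpha)\frac{\rho'(0+)}{\rho_\lambda'(d)}\biggr\}\wedge(cn^\gamma),
\]
the first bound being void when $\rho_\lambda'(d)=0$.
\end{con}

These are the conditions of \citet{LL13}, without their assumption that the covariate paths have uniformly bounded variation. The next lemma holds all the probability theory that the main theorem needs. Throughout, $r_1=(r+4)/r$.

\begin{lem}[Concentration of single entries]\label{lem:tail}
Assume Condition \ref{con:proc} and fix $x_0>0$. There is a constant $K>0$ such that, for all $n$, $j$, and $k$,
\begin{alignat*}{2}
P(|V_{jk}-D_{jk}|>x)&\le8\exp\{-K(nx^2)^{1/r_1}\},&\qquad&x>0,\\
P(|U_j(\bbeta_0)|>x)&\le8\exp\{-K(nx^2)^{1/r_1}\},&&0<x\le x_0.
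\end{alignat*}
\end{lem}

The bounds are unconditional, so no common truncation level for the $p$ covariates has to be carried through the proof. They lead to Theorem 1 of \citet{LL13}, which reads as follows.

\begin{thm}[Weak oracle property]\label{thm:weak}
Suppose that Conditions \ref{con:pen}--\ref{con:inco} hold, $\mu>0$,
\begin{gather}
\frac{n(\rho_\lambda'(d)^{-1}\wedge n^\gamma)^2}{\varphi^2s^2(\log p)^{r_1}}\to\infty,\qquad
\frac{n(\varphi^{-1}\wedge\mu)^2}{s^2(\log s)^{r_1}}\to\infty,\label{eq:dim}\\
\frac{n\lambda^2}{(\log p)^{r_1}}\to\infty,\qquad
\frac{n^{1-2\gamma}\lambda^2}{(\log s)^{r_1}}\to\infty,\label{eq:lam}
\end{gather}
and $d\ge c_1\varphi\lambda\rho'(0+)$ with $c_1=2+1/(4c)$. Then there are constants $D,K>0$ such that, outside an event of probability at most
\begin{equation}\label{eq:prob}
D\exp\biggl[-Kn^{1/r_1}\biggl\{\frac{(\varphi^{-1}\wedge\mu)^2}{s^2}\wedge1\biggr\}^{1/r_1}\biggr]
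+D\exp\biggl\{-Kn^{1/r_1}\biggl(\frac{\lambda^2}{n^{2\gamma}}\wedge1\biggr)^{1/r_1}\biggr\}\to0,
\end{equation}
$Q$ has a strict local minimizer $\hb$ with
\begin{compactenum}[(a)]
\item (Sparsity) $\hb_{A^c}=\bzero$;
\item ($L_\infty$-loss) $\|\hb_A-\bbeta_{0A}\|_\infty\le c_1\varphi\lambda\rho'(0+)$.
\end{compactenum}
\end{thm}

The proof yields slightly more. The constant $c_1$ can be replaced by 2 in both places. If the local minimizer is not required to be strict, then the assumption $\mu>0$ can be deleted and $\varphi^{-1}\wedge\mu$ replaced by $\varphi^{-1}$. For uniformly bounded covariates, the same proof applies with $r_1=1$.

\subsection{Oracle Property}
The estimator constructed for Theorem \ref{thm:weak} also gives Theorem 2 of \citet{LL13}. Let $\Lambda_1$, $\Lambda_2$, and $\Lambda_3$ be the smallest eigenvalues of $\bD_{AA}$, $\bSigma_{AA}$, and $\bD_{AA}^{-1}\bSigma_{AA}\bD_{AA}^{-1}$, respectively.

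\begin{thm}[Oracle property]\label{thm:oracle}
To the hypotheses of Theorem \ref{thm:weak}, add
\begin{equation}\label{eq:op}
\frac{n\Lambda_2^2}{s^2}\to\infty,\qquad\frac{n\Lambda_1^4\Lambda_3}{s^3}\to\infty,\qquad
\frac{ns\lambda^2\rho_\lambda'(d)^2}{\Lambda_1^2\Lambda_3}\to0.
\end{equation}
Then the estimator in that theorem can be chosen so that, for any deterministic unit vectors $\bu\in\mathbb{R}^s$,
\[
\sqrt n\,\bu^T\bSigma_{AA}^{-1/2}\bD_{AA}(\hb_A-\bbeta_{0A})\xrightarrow{\mathcal D}N(0,1).
\]
\end{thm}

The original statement also assumes $n\Lambda_1^2/\{s^2(\log s)^{r_1}\}\to\infty$, and has $\varphi^{-1}\wedge\mu\wedge\Lambda_1$ in place of $\varphi^{-1}\wedge\mu$ in \eqref{eq:prob}. Neither makes a difference, because $\mu\le\Lambda_1$.

\section{Discussion}\label{sec:disc}
The weak oracle property does not require the risk set average $\overline{\bZ}(t)$ to converge uniformly in $t$. In fact, the proof of Theorem \ref{thm:weak} never estimates $\overline{\bZ}-\be$. In the Gram matrix, $\overline{\bZ}(t)$ multiplies a centered average of independent terms, so bounded moments suffice. In the score, it is a predictable integrand, and only the sum of its squares at the failure times matters.

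Like the original theorem, ours is an existence statement, and the construction uses the unknown $A$ and $d$. Whether a given algorithm finds this local minimizer is a separate question; \citet{LW17} give stronger curvature conditions under which the stationary point is unique.

\appendix
\titleformat{\section}[block]{\large\bfseries}{\appendixname~\thesection: }{0pt}{}
\numberwithin{equation}{section}
\numberwithin{lem}{section}

\section{Proofs}
\setcounter{equation}{0}
\setcounter{lem}{0}

We start with the deterministic construction, continue with the two concentration bounds, and then assemble the results. Write $\bR=\bV-\bD$ and
\[
\ell=\lambda\rho'(0+),\qquad\ell_d=\lambda\rho_\lambda'(d),\qquad\eta=\ell_d\vee(\ell n^{-\gamma}),\qquad\ve=\frac{\alpha}{7+3c}.
\]
Thus $0<\eta\le\ell$ and $\ve<1/7$.

\subsection{Optimality Conditions}

\begin{lem}[Construction of the estimator]\label{lem:det}
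Assume Conditions \ref{con:pen} and \ref{con:inco}, $d\ge2\varphi\ell$, and
\begin{equation}\label{eq:event}
\varphi\|\bR_{A^cA}\|_\infty\le\frac{\ve\ell}{\eta},\quad
\varphi\|\bR_{AA}\|_\infty\le\ve,\quad
\|\bU_{A^c}(\bbeta_0)\|_\infty\le\ve\ell,\quad
\|\bU_A(\bbeta_0)\|_\infty\le\ve\eta.
\end{equation}
Then $Q$ has a local minimizer $\hb$ with $\hb_{A^c}=\bzero$, $\|\hb_A-\bbeta_{0A}\|_\infty<2\varphi\eta$, and $\|\bU_A(\hb)\|_\infty\le\ell_d$. It is strict if also $\|\bR_{AA}\|_\infty<\mu$.
\end{lem}

\begin{proof}
On the subspace $\mathcal B=\{\bbeta\colon\bbeta_{A^c}=\bzero\}$, consider
\[
F(\bbeta)=L(\bbeta)+\sum_{j\in A}p_\lambda(|\beta_j|\vee d).
\]
Since $\|\cdot\|_\infty$ dominates the spectral radius,
\begin{equation}\label{eq:eig}
\Lambda_{\min}(\bV_{AA})\ge\Lambda_{\min}(\bD_{AA})-\|\bR_{AA}\|_\infty\ge(1-\ve)/\varphi>0.
\end{equation}
So $F$ is continuous and coercive, and has a global minimizer $\hb$ on $\mathcal B$. Each penalty term in $F$ is $\ell_d$-Lipschitz, whence $\|\bU_A(\hb)\|_\infty\le\ell_d$.

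Put $\bh=\hb_A-\bbeta_{0A}$ and $z=\|\bD_{AA}\bh\|_\infty$, so that $\|\bh\|_\infty\le\varphi z$. For $J=A$ and $J=A^c$,
\begin{equation}\label{eq:lin}
\bU_J(\hb)=\bU_J(\bbeta_0)-\bD_{JA}\bh-\bR_{JA}\bh.
\end{equation}
The case $J=A$ gives $z\le\ell_d+\ve\eta+\ve z$. Hence $z<2\eta$ and, substituting back, $z\le\ell_d+3\ve\eta$. In particular, $\|\bh\|_\infty<2\varphi\eta\le d$, so $|\widehat\beta_j|>d$ for all $j\in A$. Near $\hb$ in $\mathcal B$, then, $Q-F$ is constant, and $\hb$ minimizes $Q$ there.

By Condition \ref{con:inco}, $\nu=\|\bD_{A^cA}\bD_{AA}^{-1}\|_\infty$ satisfies $\nu\ell_d\le(1-\alpha)\ell$ and $\nu\eta\le(1+c)\ell$. The case $J=A^c$ therefore gives
\[
\|\bU_{A^c}(\hb)\|_\infty\le\ve\ell+\nu(\ell_d+3\ve\eta)+2\ve\ell\le\{1-\alpha+(6+3c)\ve\}\ell<\ell.
\]
Let $\bbeta\notin\mathcal B$ have projection $\bbeta'$ on $\mathcal B$. Convexity of $L$ and concavity of $p_\lambda$ imply
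\[
Q(\bbeta)-Q(\bbeta')\ge\sum_{j\notin A\colon\beta_j\ne0}|\beta_j|\{p_\lambda'(|\beta_j|)-|U_j(\bbeta')|\}.
\]
As $p_\lambda'(0+)=\ell$, this is positive for $\bbeta$ close to $\hb$. Thus $\hb$ is a local minimizer on $\mathbb{R}^p$.

If $\|\bR_{AA}\|_\infty<\mu$, the first inequality in \eqref{eq:eig} gives $\Lambda_{\min}(\bV_{AA})>\lambda\kappa_0$. By the definition of $\kappa_0$, $Q$ is then strictly convex near $\hb$ in $\mathcal B$, and the minimum is strict.
\end{proof}

\subsection{Concentration Inequalities}
Let $\|\xi\|_{P,q}=(E|\xi|^q)^{1/q}$ and
\[
g_q=\max_{j\le p}\Bigl\|\sup_{t\le\tau}|Z_j(t)|\Bigr\|_{P,2q}.
\]
We use two textbook inequalities. For independent copies $\xi_1,\dots,\xi_n$ of $\xi$ and $q\ge2$, symmetrization and Khintchine's inequality with constant $\sqrt q$ give the Marcinkiewicz--Zygmund bound
\begin{equation}\label{eq:mz}
\biggl\|\frac1n\sum_{i=1}^n(\xi_i-E\xi)\biggr\|_{P,q}\le\frac{2\sqrt q}{n}\biggl\|\sum_{i=1}^n\xi_i^2\biggr\|_{P,q/2}^{1/2}\le2\sqrt{\frac qn}\,\|\xi\|_{P,q}.
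\end{equation}
For nonnegative numbers $a_1,\dots,a_n$, Hardy's inequality \citep[Theorem 326]{HLP52} states that
\begin{equation}\label{eq:hardy}
\sum_{m=1}^n\biggl(\frac{a_1+\dots+a_m}{m}\biggr)^2\le4\sum_{i=1}^na_i^2.
\end{equation}

\begin{lem}[Moments of the Gram matrix]\label{lem:V}
Under Condition \ref{con:proc}, for $q\ge2$,
\[
\|R_{jk}\|_{P,q}\le10\tau\pi_0^{-1}g_q^2\sqrt{q/n}.
\]
\end{lem}

\begin{proof}
Let $\xi_i(t)=Y_i(t)\{Z_{ik}(t)-e_k(t)\}$, which has mean zero. Because $\sum_iY_i(Z_{ij}-\overline Z_j)=0$, we may replace $\overline Z_k$ by $e_k$ in the second factor of $V_{jk}$. This gives
\[
R_{jk}=\int_0^\tau\biggl[\frac1n\sum_{i=1}^n\{Z_{ij}\xi_i-E(Z_{ij}\xi_i)\}-\overline Z_j\cdot\frac1n\sum_{i=1}^n\xi_i\biggr]dt.
\]
Fix $t$. Since $Y_ie_k=E(Y_iZ_{ik}\,|\,Y_i)$, we have $\|\xi_i\|_{P,2q}\le2g_q$. Given $Y_1(t),\dots,Y_n(t)$, the variable $\overline Z_j$ is either zero or an average of variables distributed as $Z_j$ given $Y=1$. By Jensen's inequality, $E|\overline Z_j|^{2q}\le E(|Z_j|^{2q}\,|\,Y=1)\le g_q^{2q}/\pi_0$, so $\|\overline Z_j\|_{P,2q}\le g_q/\pi_0$. By \eqref{eq:mz} and the Cauchy--Schwarz inequality, the integrand has $L_q$-norm at most
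\[
2\sqrt{q/n}\cdot2g_q^2+(g_q/\pi_0)\cdot2\sqrt{2q/n}\cdot2g_q\le10\pi_0^{-1}g_q^2\sqrt{q/n}.
\]
Now apply Minkowski's integral inequality.
\end{proof}

\begin{lem}[Tails of the score]\label{lem:U}
Under Condition \ref{con:proc}, for $1\le q\le n$,
\[
P\bigl(|U_j(\bbeta_0)|>24g_q\sqrt{q/n}\bigr)\le3\exp(-q).
\]
\end{lem}

\begin{proof}
Let $H_i=Z_{ij}-\overline Z_j$ and $G_i=\sup_{t\le\tau}|Z_{ij}(t)|$. On a given sample path, list the subjects in decreasing order of $T_i\wedge C_i$. Every risk set is an initial segment of this list, and different observed failures have different risk sets. So \eqref{eq:hardy} gives $\sum_i\int_0^\tau\overline Z_j^2\,dN_i\le4\sum_iG_i^2$. Each $N_i$ jumps at most once and $H_i^2\le2Z_{ij}^2+2\overline Z_j^2$, whence
\begin{equation}\label{eq:qv}
\sum_{i=1}^n\int_0^\tau H_i^2\,dN_i\le10\sum_{i=1}^nG_i^2.
\end{equation}

Next, let $f_i$ be predictable with $|f_i|\le1/2$, and put $S(t)=\sum_i\int_0^tf_i\,dM_i$. The stochastic exponential
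\[
\mathcal E(t)=\exp\biggl[S(t)+\sum_{i=1}^n\int_0^t\{\log(1+f_i)-f_i\}\,dN_i\biggr]
\]
solves $d\mathcal E(t)=\mathcal E(t-)\,dS(t)$ \citep[Theorem I.4.61]{JS03}. It is thus a positive local martingale, and $E\mathcal E(\tau)\le1$. Since $\log(1+x)-x\ge-x^2$ for $|x|\le1/2$, Markov's inequality gives
\begin{equation}\label{eq:exp}
P\biggl(S(\tau)-\sum_{i=1}^n\int_0^\tau f_i^2\,dN_i>q\biggr)\le\exp(-q).
\end{equation}

Set $B=3g_q$ and $\Omega=\{\sum_iG_i^2\le nB^2,\ \max_iG_i\le B\sqrt{n/q}\}$. As $E(n^{-1}\sum_iG_i^2)^q\le EG_1^{2q}\le g_q^{2q}$, Markov's inequality also gives
\[
P(\Omega^c)\le9^{-q}+n(q/n)^q9^{-q}\le(1+q)9^{-q}\le\exp(-q).
\]
Take $\theta=\sqrt{q/n}/(4B)$ and apply \eqref{eq:exp}, once for each sign, to $f_i=\pm\theta H_iI(|\theta H_i|\le1/2)$. On $\Omega$ the indicators equal one, because $|H_i|\le2\max_lG_l$. There $S(\tau)=\pm\theta nU_j(\bbeta_0)$ by \eqref{eq:score}, and $\sum_i\int_0^\tau f_i^2\,dN_i\le10\theta^2nB^2\le q$ by \eqref{eq:qv}. Hence $P(\theta n|U_j(\bbeta_0)|>2q)\le3\exp(-q)$, which is the claim.
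\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}
Integrating the tail bound in Condition \ref{con:proc}(iii) gives $g_q^{2q}\le D_0K_0^{-2q/r}\Gamma(1+2q/r)$, so $g_q\le Cq^{1/r}$ for a constant $C$ and all $q\ge1$. By Lemmas \ref{lem:V} and \ref{lem:U} and Markov's inequality, there is a constant $C_0\ge x_0$ such that each of $|R_{jk}|$ and $|U_j(\bbeta_0)|$ exceeds $C_0(q^{r_1}/n)^{1/2}$ with probability at most $8\exp(-q)$. This holds for $q\ge2$ in the first case and for $2\le q\le n$ in the second, and it is trivial for $0<q<2$. Choose $q=(nx^2/C_0^2)^{1/r_1}$, which is at most $n$ when $x\le x_0$.\qed

\subsection{Proof of Theorem \ref{thm:weak}}
We first check that $\ell$ is bounded. The martingale property of $M$ and the identity $E\{Y(\bZ-\be)\}=\bzero$ give $\bD\bbeta_0=E\int_0^\tau(\bZ-\be)\,dN$. Since $|e_j|\le g_1/\pi_0$, every entry of this vector is at most $2g_1/\pi_0$ in absolute value. Therefore
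\[
4\varphi\ell\le2d\le\|\bbeta_{0A}\|_\infty\le\varphi\|\bD_{AA}\bbeta_{0A}\|_\infty\le2\varphi g_1/\pi_0,
\]
and we may use Lemma \ref{lem:tail} with a constant $x_0\ge\ell$.

The inequalities \eqref{eq:event} and $\|\bR_{AA}\|_\infty<\mu$ hold as soon as every entry of the following four blocks is, in absolute value, within the stated tolerance.
\begin{center}
\begin{tabular}{@{}clcl@{}}
\toprule
$k$ & Block & Bound $m_k$ on number of entries & Tolerance $x_k$\\
\midrule
1 & $\bR_{A^cA}$ & $p^2$ & $\ve\ell/(\eta\varphi s)$\\
2 & $\bR_{AA}$ & $s^2$ & $\ve(\varphi^{-1}\wedge\mu)/s$\\
3 & $\bU_{A^c}(\bbeta_0)$ & $p$ & $\ve\ell$\\
4 & $\bU_A(\bbeta_0)$ & $s$ & $\ve\ell n^{-\gamma}$\\
\bottomrule
\end{tabular}
\end{center}
On that event, Lemma \ref{lem:det} provides a strict local minimizer satisfying (a) and (b).

Put $q_k=(nx_k^2)^{1/r_1}$, and note that $\ell/\eta=\{\rho'(0+)/\rho_\lambda'(d)\}\wedge n^\gamma$. The four limits in \eqref{eq:dim} and \eqref{eq:lam}, taken in order, imply $q_k/\log(m_k\vee2)\to\infty$ for $k=1,\dots,4$. Also, $q_1\ge q_2$ and $q_3\ge q_4$. By Lemma \ref{lem:tail}, for large $n$ the event fails with probability at most
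\[
\sum_{k=1}^48m_k\exp(-Kq_k)\le16\exp(-Kq_2/2)+16\exp(-Kq_4/2).
\]
After renaming constants, this is at most \eqref{eq:prob}, which tends to zero because $q_2,q_4\to\infty$. Enlarging $D$ covers the finitely many remaining $n$.\qed

\subsection{Proof of Theorem \ref{thm:oracle}}
Let $\ba=\bSigma_{AA}^{-1/2}\bu$. Then
\[
\|\ba\|_2\le\|\bSigma_{AA}^{-1/2}\bD_{AA}\|_2\|\bD_{AA}^{-1}\|_2=\Lambda_3^{-1/2}\Lambda_1^{-1},\qquad
\|\ba\|_1^4\le s^2/\Lambda_2^2=o(n).
\]
On the event of the preceding proof, $\|\bR_{AA}\|_2\le\ve/\varphi\le\Lambda_1/2$ and $\|\bU_A(\hb)\|_2\le\sqrt s\,\ell_d$. So \eqref{eq:lin} gives first $\|\bh\|_2\le2\Lambda_1^{-1}\{\|\bU_A(\bbeta_0)\|_2+\sqrt s\,\ell_d\}$, and then
\[
\|\bD_{AA}\bh-\bU_A(\bbeta_0)\|_2\le2\sqrt s\,\ell_d+2\Lambda_1^{-1}\|\bR_{AA}\|_2\|\bU_A(\bbeta_0)\|_2.
\]
Lemma \ref{lem:V} gives $E\|\bR_{AA}\|_2^2=O(s^2/n)$, while \eqref{eq:qv} and the martingale isometry give $E\|\bU_A(\bbeta_0)\|_2^2=O(s/n)$. By the last two limits in \eqref{eq:op},
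\[
\sqrt n\,\ba^T\bD_{AA}\bh=\sqrt n\,\ba^T\bU_A(\bbeta_0)+o_p(1)=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i-\sum_{j\in A}a_jw_j+o_p(1),
\]
where $\zeta_i=\int_0^\tau\ba^T(\bZ_i-\be)_A\,dM_i$ and $w_j=n^{-1/2}\sum_i\int_0^\tau(\overline Z_j-e_j)\,dM_i$.

The $\zeta_i$ are independent and identically distributed, with mean zero and variance $\ba^T\bSigma_{AA}\ba=1$. The Burkholder--Davis--Gundy inequality bounds the fourth moment of a martingale started at zero by a universal constant times the second moment of its quadratic variation. As $N$ jumps at most once,
\[
E\zeta_1^4\le CE\sup_{t\le\tau}|\ba^T\{\bZ(t)-\be(t)\}_A|^4=O(\|\ba\|_1^4)=o(n).
\]
Lyapunov's theorem shows that $n^{-1/2}\sum_i\zeta_i\xrightarrow{\mathcal D}N(0,1)$.

Finally, $Ew_j^2=E\int_0^\tau(\overline Z_j-e_j)^2\,dN_1$ by the isometry and symmetry. Condition on the data of subject 1, with an observed failure at $t\le\tau$, and on the risk set at $t$, of size $m$. Then $m\{\overline Z_j(t)-e_j(t)\}$ is the sum of $\xi=Z_{1j}(t)-e_j(t)$ and $m-1$ independent centered variables, each with variance at most $g_1^2/\pi_0$. The conditional second moment of $\overline Z_j(t)-e_j(t)$ is thus at most $(\xi^2+g_1^2/\pi_0)/m$. Given subject 1 alone, $m-1$ is binomial with $n-1$ trials and success probability at least $\pi_0$, so $1/m$ has conditional mean at most $1/(n\pi_0)$. Hence $Ew_j^2=O(1/n)$ uniformly in $j$, and $\sum_{j\in A}a_jw_j=O_p(\|\ba\|_1/\sqrt n)=o_p(1)$.\qed

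\end{document}
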